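\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\vol}{vol}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\NSGA}{\texttt{NSGA-II}}

\title{A Global Convergence Theory for NSGA-II\\ and Memetic Bi-Objective Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study \NSGA{} with population size $N$ on nonconvex bi-objective problems over a box in $\mathbb{R}^n$. Its selection can discard good solutions and later accept worse ones, and this deterioration has prevented a general convergence theory. We show that it can be controlled. First, the standard real-coded algorithm is consistent: on every continuous problem, the expected fraction of generations that miss a given accuracy on the global Pareto front vanishes as $N$ grows. Second, if offspring densities are bounded above and below and crowding distances are updated after each removal, the long-run error is $O(n\log N/N)$ on every Lipschitz problem. For uniform sampling and polynomially bounded parameters, the worst-case error is exactly of order $n/N$. Third, periodic descent steps make the guarantee permanent. With the standard genetic operators, the asymptotic error of a memetic scheme is almost surely $O(1/N)$ on every analytic problem. The constant is independent of the dimension on convex problems and on the instances where the evolutionary method has error of order $n/N$.
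\end{abstract}

\noindent\textbf{Keywords:} Multi-objective optimization $\cdot$ NSGA-II $\cdot$ Memetic algorithm $\cdot$ Global convergence $\cdot$ Crowding distance

\noindent\textbf{MSC:} 90C29 $\cdot$ 90C26 $\cdot$ 68W50

\section{Introduction}

In many multi-objective applications, the decision maker needs a short list of solutions representing the whole Pareto front. When the objectives are nonconvex, a solver faces two tasks. It has to find the globally efficient regions, and it has to keep them represented in a list of bounded size while the search goes on.

The usual tool is the evolutionary algorithm \NSGA{} \cite{deb}. Given enough time, random mutation accomplishes the first task. The second one is the obstacle to a theory. A solution removed because it lies in a crowded region may be replaced, some generations later, by a solution that it dominates. This phenomenon is known as \emph{deterioration} \cite{laumanns,li}, and nothing in the algorithm visibly stops it from accumulating.

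Convergence has therefore been proved for other selection rules, designed to forbid or limit deterioration \cite{hanne,laumanns,zenklusen,rudolph,schutze}. For \NSGA{} itself, rigorous results started with \cite{zld} and concern specific discrete problems. The closest one is due to Zheng and Doerr \cite{zd}. On the OneMinMax benchmark, they prove a nearly optimal spread when crowding distances are updated after each removal, as proposed in \cite{kukkonen}. They also exhibit populations in which the original rule opens large gaps. Every solution of that benchmark is Pareto optimal, so no solution can be replaced by a worse one. Further approximation results are reviewed in \cite[Section 2.4]{tu}. The same paper shows that the crowding distance approximates poorly with three or more objectives, and we accordingly consider two.

Descent methods \cite{drummond,fliege} have complementary properties. Their front versions drive whole lists of points to Pareto stationarity \cite{fd}, which says nothing about global optimality. Lapucci, Mansueto and Schoen \cite{nsma} combined the two families in the memetic algorithm \texttt{NSMA}. In their experiments, \NSGA{} loses accuracy as the number of variables grows, and descent steps largely repair the loss. Their analysis concerns the descent routines only. It leaves open whether either population approaches the global front, and whether the advantage of the memetic approach can be proved.

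In this paper, we answer these questions for \NSGA{} and for a variant of \texttt{NSMA}. The error is the additive $\varepsilon$-indicator with respect to the global Pareto front.
\begin{itemize}
\item The standard real-coded \NSGA{} is consistent on every continuous bi-objective problem (Theorem \ref{thm:consistent}).
\item With offspring densities bounded above and below and updated crowding distances, the long-run error is $O(n\log N/N)$ on every Lipschitz problem (Theorem \ref{thm:rate}). By comparison, the samples of one generation only guarantee an error of about $N^{-1/n}$. For uniform sampling and polynomially bounded parameters, the worst-case error is $\Theta(n/N)$ (Theorems \ref{thm:rate} and \ref{thm:lower}).
\item The original selection attains the rate $O(\log N/N)$ when nearly efficient points are rare (Theorem \ref{thm:original}). Without such a condition, its error can stay above $c/\log^2N$ (Proposition \ref{prop:flood}).
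\item With periodic descent steps, the asymptotic error is almost surely $O(1/N)$ on every analytic problem, for any genetic operators that explore the box (Theorem \ref{thm:memetic} and Corollary \ref{cor:memetic}). On the instances of Theorem \ref{thm:lower}, descent removes the factor $n$.
\end{itemize}
To our knowledge, these are the first global guarantees for crowding-distance selection on general continuous problems.

Our starting point is the averaging argument for crowding distances used in \cite{zd}. We then show that a long deterioration forces many records in the sequence of offspring, read backwards in time. The fact that independent samples produce only linearly many records in the dimension underlies pure adaptive search \cite{zabinsky}. In the memetic case we use Sard's theorem, in the spirit of its use in stochastic approximation \cite{benaim}, to build barriers that deterioration cannot cross.

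Section \ref{sec:prelim} fixes the notation and isolates the needed properties of the selection. Section \ref{sec:nsga} analyzes \NSGA{}, and Section \ref{sec:memetic} presents and analyzes the memetic scheme. Section \ref{sec:hard} compares the methods through lower bounds, and Section \ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

We address the problem
\begin{equation}\label{eq:prob}
\min\ F(x)=(f_1(x),f_2(x))\quad\text{s.t. }x\in\Omega=[0,1]^n,
\end{equation}
where $F:\Omega\to[0,1]^2$ is continuous. Any continuous bi-objective problem on a bounded box takes this form after rescaling, which does not affect the selection rules below.

Vector inequalities are componentwise, $e_1,e_2$ are the coordinate vectors of $\mathbb{R}^2$, and $\one=e_1+e_2$. A point $x$ \emph{dominates} $y$ if $F(x)\le F(y)$ and $F(x)\ne F(y)$. A \emph{Pareto value} is the image of a point that no feasible point dominates. Populations are finite multisets in $\Omega$.

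\begin{definition}
A population $X$ \emph{covers} $w\in\mathbb{R}^2$ if $F(x)\le w$ for some $x\in X$. Its \emph{error} $\err(X)$ is the least $\varepsilon\ge0$ such that $X$ covers $y+\varepsilon\one$ for all $y\in F(\Omega)$.
\end{definition}

The error controls the quality of individual solutions as well as the coverage of the front. Let
\[
S_\varepsilon=\{x\in\Omega\mid \text{no }x'\in\Omega\text{ satisfies }F(x')<F(x)-\varepsilon\one\}.
\]
Then
\begin{equation}\label{eq:near}
\err(X)\le\varepsilon\quad\Longrightarrow\quad\text{every non-dominated member of $X$ lies in }S_\varepsilon.
\end{equation}
Indeed, if $F(x')<F(x)-\varepsilon\one$, a member covering $F(x')+\varepsilon\one$ dominates $x$. The next lemma reduces error bounds to finitely many targets.

\begin{lemma}\label{lem:net}
For every integer $M\ge1$ there is a set $Z_M$ of at most $M+1$ Pareto values with the following property. If $X$ covers $z+\varepsilon\one$ for all $z\in Z_M$, then $\err(X)\le\varepsilon+1/M$.
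\end{lemma}
\begin{proof}
For each $i\in\{0,\ldots,M\}$ such that $\{f_1\le i/M\}$ is nonempty, minimize $f_2$ on this set, breaking ties by $f_1$. The image $z^i$ of a minimizer is a Pareto value. For $y\in F(\Omega)$ and $i=\lceil My_1\rceil$, we have $z^i\le y+\one/M$.
\end{proof}

If the front is the segment from $(0,1)$ to $(1,0)$, any $N$ points have error at least $1/(2N)$. Thus no general rate better than $1/N$ is possible.

\subsection{Descent methods}

For continuously differentiable $F$, consider the continuous nonpositive function
\[
\theta(x)=\min_{y\in\Omega}\max_{j=1,2}\nabla f_j(x)^T(y-x).
\]
A point is \emph{Pareto-stationary} if $\theta(x)=0$. The set of \emph{stationary values}
\[
\Sigma=\{F(x)\mid x\in\Omega,\ \theta(x)=0\}
\]
is compact and contains all Pareto values.

For $\varepsilon>0$, we denote by $\texttt{descend}(x,\varepsilon)$ any point $x'\in\Omega$ such that
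\begin{equation}\label{eq:descend}
F(x')\le F(x),\qquad \theta(x')\ge-\varepsilon.
\end{equation}
The multi-objective projected gradient method with Armijo line search finds such a point in finitely many steps. Indeed, it decreases both objectives and its accumulation points are Pareto-stationary \cite{drummond}.

\subsection{\NSGA}

The scheme is given in Algorithm \ref{alg:nsga}. The standard method produces $\lambda=N$ offspring per generation, and the steady-state one produces $\lambda=1$. Unless otherwise stated, $X_0$ is arbitrary.

\begin{algorithm}[h]
\caption{\NSGA}\label{alg:nsga}
Input: $F$, a population $X_0$ of size $N\ge4$, the number of offspring $\lambda$.\\
\For{$k=1,2,\ldots$}{
Generate $\lambda$ offspring $O_k$ by parent selection, crossover and mutation\\
$Y_k=X_{k-1}\cup O_k$\\
$X_k=\texttt{select}(Y_k,N)$
}
\end{algorithm}

\subsubsection{Selection operation}

The \emph{first front} of $Y$ consists of its non-dominated members. If it has at most $N$ members, they all survive. The remaining places are filled from the next fronts, in a way that will not matter.

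Otherwise, the survivors are chosen within the first front by \emph{crowding distance}. For each objective, the front is sorted, with equal values in any order. The first and last points receive $+\infty$. Every other point receives the difference between the values of its two neighbors, divided by the range of the objective on the front (with $0/0=0$). The crowding distance is the sum of the two contributions. We consider two truncation rules.
\begin{itemize}
\item The \emph{original} rule \cite{deb} computes the distances once and keeps the $N$ points with the largest ones.
\item The \emph{sequential} rule \cite{kukkonen} deletes a point with the smallest distance, recomputes the distances, and repeats until $N$ points remain.
\end{itemize}
The rules coincide for $\lambda=1$. Ties between crowding distances are broken uniformly at random; we use this only in Theorem \ref{thm:lower}.

\subsubsection{The loss in one generation}

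We order the values of $F$ on the first front by their first coordinate. Such a value is \emph{lost} if no survivor attains it. If a value is lost, then all survivors belong to the first front.

\begin{definition}
A selection \emph{has width $\omega$} if every lost value lies between two consecutive surviving values $a,b$ with $\|a-b\|_1\le\omega$.
\end{definition}

Throughout the paper we set
\[
\delta=\frac{4}{N-3}.
\]
The following lemma adapts the argument given for OneMinMax in \cite{zd}.

\begin{lemma}\label{lem:width}
Suppose that the first front has $N+\nu$ members, with $\nu\ge1$. The sequential rule has width $\delta$, and the original rule has width $\nu\delta$. Under the original rule, a lost value differs from each adjacent value of the first front by at most $\delta$ in each coordinate.
\end{lemma}
\begin{proof}
At most four crowding distances are infinite, and the finite ones sum to at most $4$. The distance of a deleted point is no larger than those of $N$ other points. It is therefore finite, and it is the smallest of at least $N-3$ finite distances. Hence it is at most $\delta$. In particular, the two extreme values survive.

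Let $v$ be a non-extreme value, with adjacent values $v^-$ and $v^+$. Since the ranges are at most $1$, the distances of the points with value $v$ sum to at least $\|v^+-v^-\|_1$.

Let $a,b$ be consecutive surviving values enclosing a lost one. Under the sequential rule, the last point deleted between them has adjacent values $a$ and $b$, so $\|a-b\|_1\le\delta$. Under the original rule, we sum over the at most $\nu$ points deleted between them. As $\ell_1$ distances are additive along the front, we get $\|a-b\|_1\le\nu\delta$.

Finally, let $v$ be lost. In the order of $f_j$, some point with value $v$ is next to a point with value $v^+$. Its distance is at least $|v_j^+-v_j|$, and it is deleted. The same holds for $v^-$.
\end{proof}

A lost value is replaced on both sides. Consequently, the loss can be charged to whichever objective we choose.

\begin{lemma}\label{lem:sides}
Let $X$ be obtained from $Y$ by a selection of width $\omega$, and let $Y$ cover $w$.
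\begin{enumerate}
\item[(i)] $X$ covers both $w+\omega e_1$ and $w+\omega e_2$.
\item[(ii)] If $X$ does not cover $w$, then all members of $X$ are non-dominated in $Y$, and some $x\in X$ satisfies $w-\omega\one<F(x)\le w+\omega\one$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume that $X$ does not cover $w$. Then a value $v\le w$ of the first front is lost. Let $a,b$ be the enclosing surviving values, with $a_1<v_1<b_1$. We have $a_1\le w_1$ and $b_2\le w_2$, hence $a_2>w_2$ and $b_1>w_1$. From $\|a-b\|_1\le\omega$ we obtain $a\le w+\omega e_2$, $b\le w+\omega e_1$ and $a_1>w_1-\omega$. In (ii), take $x$ with $F(x)=a$.
\end{proof}

These lemmas allow a loss at every generation. The rest of the paper concerns the accumulation of such losses over an unbounded run.

\section{Global convergence of \NSGA}\label{sec:nsga}

In this section, we first treat the standard algorithm, with no rate. We then obtain rates under a stronger condition on the mutation.

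\subsection{The standard algorithm}

We need the genetic operators to explore the box.

\begin{assumption}\label{ass:explore}
For every nonempty relatively open $U\subseteq\Omega$ there is $\pi(U)>0$, independent of $N$ and $k$, such that, given the previous generations, each offspring lies in $U$ with probability at least $\pi(U)$.
\end{assumption}

Polynomial mutation with a fixed positive rate, as in \cite{deb}, satisfies this assumption after any crossover. With positive probability it acts on all coordinates. A mutated coordinate has a density bounded below on compact subsets of $(0,1)$, uniformly in the parent. Moreover, independent binary tournaments followed by simulated binary crossover and mutation produce independent, identically distributed pairs of offspring. The next theorem thus covers the standard real-coded algorithm.

\begin{theorem}\label{thm:consistent}
Let $F$ be continuous and let Assumption \ref{ass:explore} hold. Consider the original rule with $\lambda=N$ even. Suppose that, given the previous generations, $O_k$ consists of $N/2$ independent and identically distributed pairs. Then, for every $\varepsilon>0$,
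\[
\lim_{N\to\infty}\ \limsup_{T\to\infty}\ \frac1T\sum_{k=1}^T\PP\big(\err(X_k)>\varepsilon\big)=0.
\]
\end{theorem}
\begin{proof}
The idea is that a long stretch of the front is deleted only when it is densely filled, and that refilling it takes many generations.

Fix a Pareto value $z$. Let $B_k$ be the event that $Y_k$ covers $z+\varepsilon\one$ while $X_k$ does not cover $z+2\varepsilon\one$. Put $s(y)=y_1-y_2$, which increases along the first front. For large $N$, choose at least $\varepsilon N/7$ disjoint intervals of length $3\delta$ in $[s(z)-\varepsilon,s(z)+\varepsilon]$, and call them cells. A point $x$ \emph{hits} the cell containing $s(F(x))$, if there is one.

On $B_k$, a value $v\le z+\varepsilon\one$ is lost. The enclosing surviving values $a,b$ satisfy
\[
a_1\le z_1+\varepsilon,\quad a_2>z_2+2\varepsilon,\qquad b_2\le z_2+\varepsilon,\quad b_1>z_1+2\varepsilon.
\]
Thus $s(a)<s(z)-\varepsilon$ and $s(b)>s(z)+\varepsilon$, so $X_k$ hits no cell. By the last part of Lemma \ref{lem:width}, $s$ increases in steps of at most $2\delta$ along the first front from $a$ to $b$. So $Y_k$ hits every cell. Consequently, if $B_k$ and $B_{k'}$ both occur with $k<k'$, the offspring of generations $k+1,\ldots,k'$ hit every cell.

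We show that this is unlikely when $k'-k$ is bounded. Suppose that at least $\alpha N$ cells have not been hit yet, and condition on the past. The probabilities that one pair hits the various cells sum to at most $2$. Hence at least $\alpha N/2$ of the remaining cells have probability at most $4/(\alpha N)$. For large $N$, the next generation misses each of them with probability at least
\[
\big(1-4/(\alpha N)\big)^{N/2}\ge e^{-3/\alpha}.
\]
The expected number of cells that remain is therefore at least $2\alpha'N$, where $\alpha'=\alpha e^{-3/\alpha}/4$. Changing one pair changes this number by at most $2$. By the bounded differences inequality \cite{mcdiarmid}, at least $\alpha'N$ cells remain, except with probability $e^{-\alpha'^2N}$.

Fix an integer $H\ge1$ and iterate this estimate $H$ times, starting from $\alpha=\varepsilon/7$. We obtain a sequence $\eta_N\to0$ such that $\PP(B_k\cap B_{k'})\le\eta_N$ whenever $0<k'-k\le H$. By Bonferroni's inequality, the sum of $\PP(B_k)$ over any $H$ consecutive generations is at most $1+H^2\eta_N$. With $U=\{x\mid F(x)<z+\varepsilon\one\}$, it follows that
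\[
\limsup_{T\to\infty}\frac1T\sum_{k=1}^T\PP(X_k\text{ does not cover }z+2\varepsilon\one)\le\frac1H+H\eta_N+(1-\pi(U))^{N/2}.
\]
Let $N\to\infty$ and then $H\to\infty$. Summing over $z\in Z_M$, for a fixed $M\ge1/\varepsilon$, proves the assertion with $3\varepsilon$ in place of $\varepsilon$.
\end{proof}

\subsection{Error bounds}

The proof above uses populations so large that each generation samples near every part of the front. We now turn to moderate populations, for which a good sample may appear only once in exponentially many generations.

\begin{assumption}\label{ass:regular}
There are constants $L\ge1$, $\rho>0$ and $K\ge1$ such that:
\begin{itemize}
\item $\|F(x)-F(y)\|_\infty\le L\|x-y\|_\infty$ on $\Omega$;
\item given all previous populations and offspring, each offspring has a density on $\Omega$ with values in $[\rho,K\rho]$.
\end{itemize}
\end{assumption}

Uniform sampling has $\rho=K=1$. A Gaussian mutation of fixed variance, conditioned on $\Omega$, satisfies the second condition after any parent selection and crossover. Its constants do not depend on $N$, although $K$ may be exponential in $n$. Mutations that can leave coordinates unchanged are not covered.

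The next proposition is the main estimate. Its second term bounds the effect of deterioration and does not depend on the length of the run.

\begin{proposition}\label{prop:records}
Let Assumption \ref{ass:regular} hold, let $T,I\ge1$ be integers and let $\omega>0$. Let $\mathcal W$ be the event that the first $T$ selections have width $\omega$. Then
\[
\PP\Big(\mathcal W,\ \err(X_T)>\frac2N+2I\omega\Big)\le(N+1)\left[\exp\Big(-\frac{\rho\lambda T}{(LN)^n}\Big)+\exp\Big(-\frac{I}{K(LN)^{n/I}}\Big)\right].
\]
\end{proposition}
\begin{proof}
Fix $z\in Z_N$ and define
\[
w_j=z+(1/N+j\omega)\one,\qquad A_i=\{x\in\Omega\mid F(x)\le w_{2i}\},\qquad\mu_i=\vol(A_i).
\]
The sets $A_i$ are increasing. The set $A_0$ contains all feasible points within distance $1/(LN)$ of a preimage of $z$, so $\mu_0\ge(LN)^{-n}$. The probability that no offspring falls in $A_0$ is thus at most the first term in brackets. By Lemma \ref{lem:net}, it remains to bound by the second term the probability of the event
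\[
\mathcal B=\{\mathcal W\text{ holds, some offspring falls in }A_0,\text{ and }X_T\text{ does not cover }w_{2I}\},
\]
where only the first $T$ generations are considered.

\emph{Step 1: deterioration forces records.} Number the offspring in order of creation. Let $E_i(t)$ be the following event: for every $h\in\{1,\ldots,i\}$, some of the first $t$ offspring lie in $A_h$, and the last of them is not in $A_{h-1}$. We claim that $\mathcal B\subseteq E_I(\lambda T)$.

Assume $\mathcal B$. For $0\le j\le2I$, let $k_j$ be the last generation $k\le T$ in which $Y_k$ covers $w_j$. These indices exist and are nondecreasing in $j$. Moreover, $X_{k_j}$ does not cover $w_j$, because either $k_j=T$ or $X_{k_j}\subseteq Y_{k_j+1}$.

Let $j=2h-1$ with $1\le h\le I$. Lemma \ref{lem:sides}(ii) gives $x\in X_{k_j}$ with
\[
w_{j-1}<F(x)\le w_{j+1}.
\]
Some member of $Y_{k_{j-1}}$ covers $w_{j-1}$, and hence dominates $x$. By the same lemma, all members of $X_{k_{j-1}}$ are non-dominated in $Y_{k_{j-1}}$. Therefore $x\notin X_{k_{j-1}}$, and $x$ is an offspring created after generation $k_{j-1}$. It lies in $A_h$. By the definition of $k_{j-1}$, no offspring created after that generation lies in $A_{h-1}$. This proves the claim.

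\emph{Step 2: many records are unlikely.} Put $Q_i(t)=\PP(E_i(t))$, so that $Q_0(t)=1$ and $Q_i(0)=0$ for $i\ge1$. Let $x$ be offspring number $t+1$. There are three cases.
\begin{itemize}
\item If $x\in A_{i-1}$, then $E_i(t+1)$ fails.
\item If $x\in A_i\setminus A_{i-1}$, then $E_i(t+1)$ holds exactly when $E_{i-1}(t)$ does.
\item If $x\notin A_i$, then $E_i(t+1)$ holds exactly when $E_i(t)$ does.
\end{itemize}
Given the past, the first case has probability at least $\alpha_i=\rho\mu_{i-1}$. The second has probability at most $\beta_i=\min\{K\rho(\mu_i-\mu_{i-1}),1-\alpha_i\}$. Since $E_i(t)\subseteq E_{i-1}(t)$,
\begin{align*}
Q_i(t+1)&\le(1-\alpha_i)Q_i(t)+\beta_i\big(Q_{i-1}(t)-Q_i(t)\big)\\
&=(1-\alpha_i-\beta_i)Q_i(t)+\beta_iQ_{i-1}(t).
\end{align*}
The coefficients in the last line are nonnegative. Induction on $t$ gives $Q_i(t)\le\prod_{h=1}^i\beta_h/(\alpha_h+\beta_h)$. Now $\alpha_h/(\alpha_h+\beta_h)\ge\mu_{h-1}/(K\mu_h)$. Using the arithmetic--geometric mean inequality and $\mu_I\le1$, we get
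\[
Q_I(t)\le\exp\Big(-\frac1K\sum_{h=1}^I\frac{\mu_{h-1}}{\mu_h}\Big)\le\exp\Big(-\frac IK\,\mu_0^{1/I}\Big).
\]
The bound $\mu_0\ge(LN)^{-n}$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:rate}
There is an absolute constant $C$ with the following property. Let Assumption \ref{ass:regular} hold, consider the sequential rule, and let $T\ge4(LN)^n\ln N/(\rho\lambda)$.
\begin{enumerate}
\item[(i)] With probability at least $1-1/N$,
\[
\err(X_T)\le C\,\frac{n\ln(LN)+K\ln N}{N}.
\]
\item[(ii)] If $LN\le n^c$ for some $c\ge1$ and $4K\ln N\le\sqrt n$, then $\err(X_T)\le Ccn/N$ with probability at least $1-1/N$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma \ref{lem:width}, $\mathcal W$ always holds with $\omega=\delta\le16/N$. For (i), take $I=\lceil n\ln(LN)+11K\ln N\rceil$, so that $(LN)^{n/I}\le e$. For (ii), take $I=\lceil2cn\rceil$, so that $(LN)^{n/I}\le\sqrt n$. In both cases, each exponential in Proposition \ref{prop:records} is at most $N^{-4}$, and $2(N+1)N^{-4}\le1/N$.
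\end{proof}

\begin{remark}
The waiting time is exponential in $n$, as one must expect in global Lipschitz optimization. The population needed to retain what has been found is only about linear in $n$, for bounded $K$.
\end{remark}

\subsection{Error bounds for the original rule}

The original rule may delete many adjacent points at once. This cannot happen if few offspring enter the first front, which suggests the following condition.

\begin{assumption}\label{ass:thin}
There is $\gamma>1$ such that $\vol(S_\varepsilon)=O(\varepsilon^\gamma)$ as $\varepsilon\to0$.
\end{assumption}

For instance, let $f_1,f_2$ be Lipschitz and strongly convex, and let $n\ge4$. By the minimax theorem, each point of $S_\varepsilon$ minimizes some $tf_1+(1-t)f_2$, $t\in[0,1]$, within $\varepsilon$. It therefore lies within $O(\sqrt\varepsilon)$ of the Lipschitz curve of exact minimizers, and we can take $\gamma=(n-1)/2$. The same exponent works for multimodal objectives that are minima of finitely many such functions. In that case, $S_\varepsilon$ is contained in the union of the sets associated with the pairs of components.

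\begin{theorem}\label{thm:original}
Let Assumptions \ref{ass:regular} and \ref{ass:thin} hold, and consider the original rule with $\lambda=N$. There is a constant $C$, depending on $F$, $\rho$ and $K$, such that
\[
\PP\Big(\err(X_T)>\frac{C\ln N}{N}\Big)\le\frac CN\qquad\text{for all }N\ge4\text{ and }T\ge CN^n.
\]
\end{theorem}
\begin{proof}
A small error keeps most offspring out of the first front, which in turn makes the error smaller. We iterate this observation. We may assume that $N$ is large.

Say that events hold \emph{overwhelmingly} if they fail with probability $O(N^{-A})$ for every $A$, uniformly over the generations considered. Let $\mathrm H(a)$ be the following statement: for some constant $C_a$, we have $\err(Y_k)\le N^{-a}$ overwhelmingly for $k\ge C_aN^n$.

First, $\mathrm H(a)$ holds for $a=1/(2n)$. Indeed, for each $z\in Z_N$, the offspring $O_k$ fail to cover $z+N^{-a}\one/2$ with probability at most $\exp(-\rho(2L)^{-n}\sqrt N)$.

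Assume $\mathrm H(a)$, and let $\nu_k$ be the number of members of $O_k$ in $S_{N^{-a}}$. By \eqref{eq:near} and Lemma \ref{lem:width}, selection $k$ has width $\nu_k\delta$ whenever $\err(Y_k)\le N^{-a}$. By Assumptions \ref{ass:regular} and \ref{ass:thin}, $\nu_k$ is stochastically dominated by a binomial variable with mean $m=O(N^{1-\gamma a})$. Hence
\begin{equation}\label{eq:tail}
\PP(\nu_k\ge t)\le(em/t)^t\qquad(t>0).
\end{equation}

Let $0<b<\min\{1,\gamma a\}$. By \eqref{eq:tail}, $\nu_k\le N^{1-b}$ overwhelmingly. Apply Proposition \ref{prop:records} to any window of $N^n$ generations starting after generation $C_aN^n$, with $\omega=N^{1-b}\delta$ and $I=\lceil\ln^2N\rceil$. This is legitimate because the initial population in that proposition is arbitrary. The event $\mathcal W$ holds overwhelmingly, and both exponentials decay faster than any power of $N$. So $\err(X_k)=O(N^{-b}\ln^2N)$ overwhelmingly at the end of the window. Since $\err(Y_{k+1})\le\err(X_k)$, we have shown that
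\[
\mathrm H(a)\ \Longrightarrow\ \mathrm H(a')\quad\text{for all }0<a'<\min\{1,\gamma a\}.
\]

As $\gamma>1$, finitely many applications give $\mathrm H(a)$ for some $a>1/\gamma$. For this $a$, the mean $m$ decays as a power of $N$. By \eqref{eq:tail}, there is a constant $t$ such that $\PP(\nu_k\ge t)=O(N^{-n-1})$. Thus the last $N^n$ selections up to generation $T$ all have width $t\delta$, except with probability $O(1/N)$. A final application of Proposition \ref{prop:records}, with $I$ as in the proof of Theorem \ref{thm:rate}(i), gives the assertion.
\end{proof}

\section{A memetic procedure}\label{sec:memetic}

The previous bounds hold with high probability at each late generation, so they allow recurring failures. In this section, we show that descent steps give a guarantee that holds for all late generations at once.

\subsection{Algorithmic scheme}

The method is stated in Algorithm \ref{alg:memetic}. Like \texttt{NSMA} \cite{nsma}, it runs a local phase every $n_{opt}$ generations, with decreasing stationarity tolerances.

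\begin{algorithm}[h]
\caption{Memetic \NSGA}\label{alg:memetic}
Input: $F$, a population $X_0$ of size $N\ge4$, $\lambda\ge1$, $n_{opt}\ge1$, positive tolerances $\varepsilon_k\to0$.\\
\For{$k=1,2,\ldots$}{
Generate $\lambda$ offspring $O_k$ and any finite, possibly empty, set $P_k\subset\Omega$\\
$Y_k=X_{k-1}\cup O_k\cup P_k$\\
$X_k=\texttt{select}(Y_k,N)$, with the sequential rule\\
\If{$k \bmod n_{opt}=0$}{
Replace each non-dominated $x\in X_k$ by $\texttt{descend}(x,\varepsilon_k)$
}
}
\end{algorithm}

There are three differences from \texttt{NSMA}.
\begin{itemize}
\item The truncation is sequential. Proposition \ref{prop:flood} shows that the rate below fails with the original rule.
\item All non-dominated members are refined, and the refinement increases neither objective. Points produced by the partial descent directions and front line searches of \cite{nsma} can be supplied through $P_k$.
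\item Mutation is not confined by surrogate bounds, which could violate Assumption \ref{ass:explore}.
\end{itemize}

\subsection{Algorithm analysis}

The loss between two local phases is at most
\[
r=n_{opt}\,\delta=\frac{4n_{opt}}{N-3}.
\]

\begin{definition}
A vector $w\in\mathbb{R}^2$ is a \emph{barrier} if $w>z$ for some Pareto value $z$ and the square $w-[0,r]^2$ contains no stationary value.
\end{definition}

\begin{theorem}\label{thm:memetic}
Let $F$ be continuously differentiable and let Assumption \ref{ass:explore} hold. Almost surely, for every barrier $w$, the populations $X_k$ of Algorithm \ref{alg:memetic} cover $w$ for all sufficiently large $k$.
\end{theorem}
\begin{proof}
Apply Assumption \ref{ass:explore} to a countable base of $\Omega$. Almost surely, every nonempty relatively open set receives offspring infinitely often. On this event the argument is deterministic.

Let $w$ be a barrier. Call a population \emph{safe} if it covers $w-re_1$ or $w-re_2$. The compact set $F^{-1}(w-[0,r]^2)$ contains no stationary point, and $\theta$ is continuous. So there is $k_0$ such that, for all $k\ge k_0$,
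\begin{equation}\label{eq:slack}
F(x)\le w\ \text{ and }\ \theta(x)\ge-\varepsilon_k\quad\Longrightarrow\quad F(x)\le w-re_j\ \text{ for some }j.
\end{equation}

Suppose that $Y_k$ is safe for some $k\ge k_0$, and that it covers $w-re_j$. Let $k'$ be the first multiple of $n_{opt}$ with $k'\ge k$. There are at most $n_{opt}$ selections in generations $k,\ldots,k'$. By Lemmas \ref{lem:width} and \ref{lem:sides}(i), we can charge all their losses to objective $j$. Hence the survivors of each of these selections cover $w$.

In generation $k'$, some non-dominated survivor has value at most $w$. By \eqref{eq:descend} and \eqref{eq:slack}, its replacement makes $X_{k'}$ safe. So $Y_{k'+1}$ is safe. By induction, $w$ is covered from generation $k$ onwards.

It remains to find one safe population after $k_0$. Let $z<w$ be a Pareto value. Since $z\in\Sigma$, it lies outside $w-[0,r]^2$, so $z<w-re_j$ for some $j$. The relatively open set $\{x\mid F(x)<w-re_j\}$ is therefore nonempty, and it receives an offspring in some generation $k\ge k_0$.
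\end{proof}

To bound the error, we need barriers close to every Pareto value. We use two classical facts. Call a planar set \emph{monotone} if it is totally ordered by $\le$, possibly after reversing one axis.
\begin{itemize}
\item The critical values of a $C^p$ map from an open subset of $\mathbb{R}^d$ to $\mathbb{R}^2$ have area zero if $p\ge\max\{1,d-1\}$ \cite{sard}.
\item A planar set with empty interior that is definable in the o-minimal structure $\mathbb{R}_{\rm an}$ of restricted analytic functions is a finite union of monotone sets. This follows from the cell decomposition and monotonicity theorems \cite{vdd}.
\end{itemize}

\begin{corollary}\label{cor:memetic}
Under the hypotheses of Theorem \ref{thm:memetic}, let $\mathcal E=\limsup_{k\to\infty}\err(X_k)$. The following statements hold almost surely.
\begin{enumerate}
\item[(i)] Suppose that, for some $\kappa>r$, no Pareto value $z$ and stationary value $v$ satisfy $z<v\le z+\kappa\one$. Then
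\[
\mathcal E\le\frac{4n_{opt}}{N-3}.
\]
This applies to all convex problems, in every dimension.
\item[(ii)] If $F$ is real-analytic near $\Omega$, then $\Sigma$ is the union of a finite number $m_F$ of monotone sets, and
\[
\mathcal E\le\frac{8m_F\,n_{opt}}{N-3}.
\]
\item[(iii)] If $F$ is of class $C^{\max\{1,n-1\}}$ near $\Omega$, then $\mathcal E\le\vol(\Sigma+[0,r]^2)^{1/2}$, and this bound tends to zero as $N\to\infty$.
\end{enumerate}
\end{corollary}
\begin{proof}
Suppose that every Pareto value $z$ admits a barrier $w\le z+\varepsilon\one$. Theorem \ref{thm:memetic} and Lemma \ref{lem:net} give $\mathcal E\le\varepsilon+1/M$ for every $M$, hence $\mathcal E\le\varepsilon$. Fix a Pareto value $z$ and an arbitrarily small $\eta>0$.

(i) The vector $w=z+(r+\eta)\one$ is a barrier as soon as $r+\eta\le\kappa$. For convex objectives, $F(y)<F(x)$ implies $\theta(x)<0$, so the hypothesis holds for every $\kappa$.

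(iii) Let $x$ be a stationary point, and consider the face of $\Omega$ whose relative interior contains it. The derivative at $x$ of the restriction of $F$ to this face is not surjective, since otherwise a feasible direction would decrease both objectives. By Sard's theorem on each face, $\Sigma$ has area zero. Since $\Sigma$ is compact, $\vol(\Sigma+[0,r]^2)\to0$ as $r\to0$. If $\varepsilon^2$ exceeds this area, the square $z+(0,\varepsilon]^2$ contains a point outside $\Sigma+[0,r]^2$. Such a point is a barrier.

(ii) The set $\Sigma$ is definable in $\mathbb{R}_{\rm an}$ and has area zero, so $m_F$ is finite. Let $q=2m_F$, and choose $q$ disjoint closed intervals of length $r$ in $(0,qr+\eta]$. Their products, translated by $z$, are $q^2$ disjoint squares. The squares met by one monotone set form a chain in the $q\times q$ grid, so there are at most $2q-1$ of them. As $m_F(2q-1)<q^2$, some square misses $\Sigma$. Its upper right corner is a barrier $w\le z+(2m_Fr+\eta)\one$.
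\end{proof}

\begin{remark}
The corollary holds with the standard genetic operators. Part (ii) needs neither convexity nor genericity, and its rate in $N$ is optimal. The number $m_F$ measures the complexity of the stationary values, and it can grow with $n$ along a family of problems.
\end{remark}

\section{Comparisons on hard instances}\label{sec:hard}

In this section, we show that two differences among the bounds above are real: the factor $n$ between the evolutionary and the memetic method, and the gap between the two truncation rules.

\subsection{Evolutionary and memetic methods as the dimension grows}

Random ties are known to make \NSGA{} lose points of a discrete front \cite{zld}. The next construction, which depends on $N$, makes such losses accumulate. Whenever a point is deleted, a slightly worse replacement is far more likely than an equally good one.

\begin{theorem}\label{thm:lower}
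For all $n\ge3$ and $N\ge4$, there are a $C^\infty$ instance of \eqref{eq:prob} with Lipschitz constant $O(N^{11})$ and a population $X_0$ of Pareto optimal points with $\err(X_0)=1/(4N)$, for which the following holds. Let each generation consist of $\lambda\le N$ independent uniform offspring.
\begin{enumerate}
\item[(i)] With either truncation rule, for every sufficiently large $T$, Algorithm \ref{alg:nsga} satisfies
\[
\PP\Big(\err(X_T)\ge\frac{\min\{n,N\}-2}{32N}\Big)\ge1-\frac1N.
\]
\item[(ii)] If $N>16n_{opt}+3$, Algorithm \ref{alg:memetic} satisfies $\limsup_k\err(X_k)\le4n_{opt}/(N-3)$ almost surely.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{The instance.} Put $d=\min\{n,N\}-1$, $u=1/(2N)$ and $R=N^{10}$, so that $du<1/2$. Let
\[
g(x)=\frac{du}{\ln R}\,\ln\big(1+R(x_2+\cdots+x_{d+1})\big)\in[0,1].
\]
For $0\le i\le d$, the set $\{g<iu\}$ has volume $G_i=\big((R^{i/d}-1)/R\big)^d/d!$. Hence
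\begin{equation}\label{eq:ratio}
G_{i+1}\ge RG_i\qquad(0\le i<d).
\end{equation}

Split $[0,1]$ into $4N+1$ equal intervals $J_0,\ldots,J_{4N}$. Choose $C^\infty$ functions $\sigma$ and $p$ of $x_1$, with derivatives $O(N)$, as follows:
\begin{itemize}
\item on $J_{4j}$, $\sigma=j/N$ and $p=0$;
\item on $J_{4j+1}$, $\sigma=j/N$ and $p$ increases from $0$ to $2$;
\item on $J_{4j+2}$, $p=2$ and $\sigma$ increases from $j/N$ to $(j+1)/N$;
\item on $J_{4j+3}$, $\sigma=(j+1)/N$ and $p$ decreases from $2$ to $0$.
\end{itemize}
We also require $p'\ne0$ wherever $0<p<2$. Define
\[
\varphi(s)=s(1-s)+\frac1N,\qquad h=\varphi(\sigma)g+p,\qquad F=\tfrac14\,(\sigma+h,\ 1-\sigma+h).
\]
Then $F$ maps into $[0,1]^2$ and has Lipschitz constant $O(NR)$. The function $\varphi$ is $1$-Lipschitz and at most $1/2$. It satisfies $\varphi(s)\le2\min\{s,1-s\}$ for $1/N\le s\le1-1/N$. Also,
\begin{equation}\label{eq:dom}
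F(y)\le F(x)\iff h(x)-h(y)\ge|\sigma(x)-\sigma(y)|.
\end{equation}

A point with $p<2$ has $\sigma=j/N$ for some $j$. We say that it lies in \emph{column} $j$ and has \emph{level} $h/\varphi(\sigma)$. The level is at least $g$, with equality if $x_1\in J_{4j}$. Columns $1,\ldots,N-1$ are called \emph{inner}.

The Pareto values are $\frac14(j/N,1-j/N)$ for $0\le j\le N$. Let $X_0$ attain $N$ of them, including the two extreme ones. We call the two corresponding points \emph{anchors}. They always survive, and they dominate every point with $p=2$.

\emph{The selection.} Almost surely, the offspring lying in columns have distinct positive levels. So the first front of $Y_k$ has at most one member in each column and no other members. Its members in columns $0$ and $N$ are the anchors.

Call generation $k$ a \emph{cut} if the first front has $N+1$ members. If there is no cut, the whole first front survives. At a cut, the front is ordered by column and both ranges equal $1/4$. The contributions of $h$ to the crowding distance cancel, so every inner member has distance $4/N$. Only members of the first front survive. Thus a uniformly random inner column is left with no member of $X_k$.

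\emph{The stages.} We divide the final generations up to $T$ into consecutive stages $i=1,\ldots,d-1$. Stage $i$ consists of $N^3$ blocks, each of $b_i=\lceil5N^3/(\lambda G_{i+1})\rceil$ generations. Consider three events for stage $i$.
\begin{enumerate}
\item[(a)] No offspring of the stage has $g<iu$. By \eqref{eq:ratio}, this fails with probability at most $N^3\lambda b_iG_i\le6N^6/R=6N^{-4}$.
\item[(b)] In every block, every inner column receives an offspring of level less than $(i+1)u$. One offspring does so for a given column with probability at least $G_{i+1}/(5N)$. So this event fails with probability at most $N^4e^{-N^2}$.
\item[(c)] If the stage has at least $N^3$ cuts, the first $N^3$ of them empty each inner column at least once. This fails with probability at most $Ne^{-N^2}$.
\end{enumerate}
All these events hold in all stages, except with probability at most $6N^{-3}+2N^5e^{-N^2}\le1/N$. Assume that they do. We prove by induction that, after stage $i$, all members in inner columns have level at least $iu$. For $i=0$ this is trivial.

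By the induction hypothesis and (a), all members in inner columns have level at least $(i-1)u$ throughout stage $i$. Suppose that a block has no cut, and let $k$ be its last generation. Fix an inner column, with $\sigma=s$, and let $x$ be the offspring provided by (b). As no value was lost during the block, some $y$ in the first front of $Y_k$ satisfies $F(y)\le F(x)$.

We have $h(x)<\varphi(s)/2\le\min\{s,1-s\}$, so $y$ is not an anchor, by \eqref{eq:dom}. If $y$ were in another inner column, with $\sigma=s'$, then
\[
h(x)-h(y)<\varphi(s)(i+1)u-\varphi(s')(i-1)u\le u+\tfrac12|s-s'|\le|s-s'|,
\]
again contradicting \eqref{eq:dom}. So $y$ is in the column of $x$. The first front of $Y_k$ thus meets all columns, and $k$ is a cut, a contradiction.

Every block therefore contains a cut. By (c), every inner column is emptied during the stage. By (a), it is refilled only at levels at least $iu$. This completes the induction.

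\emph{Proof of (i).} Put $\ell=(d-1)u<1/2$, $s=\lfloor N/2\rfloor/N$ and $z=\frac14(s,1-s)$. For every $x$,
\[
\max_j\big(f_j(x)-z_j\big)=\tfrac14\big(h(x)+|\sigma(x)-s|\big).
\]
For members of $X_T$ in inner columns, $h+|\sigma-s|\ge\varphi(\sigma)\ell+|\sigma-s|\ge\varphi(s)\ell$. The same bound holds in columns $0$ and $N$, where $|\sigma-s|\ge\varphi(s)/2$, and at points with $p=2$. Since $\varphi(s)\ge1/4$, we obtain $\err(X_T)\ge\ell/16=(d-1)/(32N)$.

\emph{Proof of (ii).} Both objectives have positive partial derivatives in $x_2,\ldots,x_{d+1}$, so stationary points have $g=0$. Where $0<p<2$, a change of $x_1$ is a common descent direction. Hence every stationary value is a Pareto value or belongs to $[1/2,1]^2$. Every Pareto value has a coordinate at most $1/8$. So Corollary \ref{cor:memetic}(i) applies with $\kappa=1/4>r$.
\end{proof}

\begin{remark}
Fix $c\ge1$, and let $n\le N\le n^c$ with $n$ large. Consider uniform offspring, $\lambda\le N$ and the sequential rule. By Theorems \ref{thm:rate}(ii) and \ref{thm:lower}(i), the worst long-run error over problems with $L\le N^{12}$ is $\Theta(n/N)$, with constants depending only on $c$. In this regime, a population of order $n/\varepsilon$ is necessary and sufficient for accuracy $\varepsilon$. For $N=n$, the evolutionary method drifts to a constant error even when started on the front, while the memetic method has error $O(1/n)$ on the same instance.
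\end{remark}

\subsection{Original and sequential truncation}

Our last example is a fixed problem in one variable. The original rule fails on it in the region that receives the most offspring.

\begin{proposition}\label{prop:flood}
Let $n=1$ and $F(x)=(x^2,1-x^2)$. Consider the original rule, $\lambda=N$ independent uniform offspring, and an initial population of distinct points. There is $c_0>0$ such that, for all large $N$ and all $k\ge2$,
\[
\PP\big(\err(X_k)\ge c_0/\ln^2N\big)\ge0.9.
\]
\end{proposition}
\begin{proof}
Identify a point with $s=x^2$, so that offspring have density $1/(2\sqrt s)$. All points are non-dominated and almost surely distinct. The selection keeps the $N$ points of largest \emph{span}, that is, the distance between the two neighbors, taken to be infinite at the extremes.

Let $c=10^{-6}$. Call a member of $O_k$ \emph{crowded} if another member of $Y_k$ is within distance $2c/N$. A set of length $8c$ has probability at most $\sqrt{8c}$, so this bounds the probability of being crowded. By Markov's inequality, generations $k-1$ and $k$ each have at most $N/10$ crowded offspring, except with probability $20\sqrt{8c}<0.06$. Assume that this is the case.

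At least $0.9N$ members of $Y_{k-1}$ have span at least $4c/N$, so at least $0.9N$ such members survive. Each of these has, on one side, an adjacent open interval of length $2c/N$ free of $X_{k-1}$. An offspring in one of these intervals is crowded, and it lies in at most two of them. So at least $0.7N$ parents have span at least $2c/N$ in $Y_k$, and so do at least $0.9N$ offspring. Hence no point of smaller span survives.

Let $\ell=(c/(16\ln N))^2$. On $[0,\ell]$ the offspring density is at least $8\ln N/c$. Consider the consecutive cells of length $c/(2N)$ contained in this interval. There are at most $N$ of them, and $O_k$ misses each with probability at most $N^{-4}$. If none is missed and $N$ is large, all points of $Y_k$ in $[\ell/4,3\ell/4]$ have span at most $3c/(2N)$ and are deleted. The Pareto value at $s=\ell/2$ then gives $\err(X_k)\ge\ell/4$.
\end{proof}

Thus Assumption \ref{ass:thin} cannot be dropped from Theorem \ref{thm:original}, and no polynomial error bound holds in the generality of Theorem \ref{thm:consistent}. All feasible points of this problem are Pareto optimal, so the refinement \eqref{eq:descend} changes nothing. The same lower bound therefore holds for Algorithm \ref{alg:memetic}, with $P_k=\emptyset$, if the original rule is used. With the sequential rule, Corollary \ref{cor:memetic}(i) gives an error of $O(1/N)$.

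\section{Conclusions}\label{sec:concl}

We have shown that deterioration does not prevent crowding-distance selection from approximating the global Pareto front of a continuous bi-objective problem. The standard \NSGA{} is consistent. With offspring densities bounded above and below, its error is nearly optimal in $N$, provided that the truncation is sequential or nearly efficient points are rare. For uniform sampling with sequential truncation and polynomially bounded parameters, deterioration costs exactly a factor of order $n$ in the worst case.

The analysis also identifies a role of local search beyond acceleration. Descent steps confine the losses of the selection to a neighborhood of the stationary values. This gives a permanent guarantee of optimal order on analytic problems, and a proven separation from the evolutionary method.

The results are asymptotic, and the constants are too large to predict the behavior at $N=100$. We have not analyzed \texttt{NSMA} exactly as it is stated in \cite{nsma}. It also remains open to determine the rate without descent when polynomial mutation changes only a few coordinates at a time.

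\begin{thebibliography}{99}

\bibitem{benaim}
M.~Bena\"im. Dynamics of stochastic approximation algorithms. In \emph{S\'eminaire de Probabilit\'es XXXIII}, pages 1--68. Springer, 1999.

\bibitem{deb}
K.~Deb, A.~Pratap, S.~Agarwal, and T.~Meyarivan. A fast and elitist multiobjective genetic algorithm: NSGA-II. \emph{IEEE Transactions on Evolutionary Computation}, 6(2):182--197, 2002.

\bibitem{drummond}
L.~M.~Gra\~na Drummond and A.~N. Iusem. A projected gradient method for vector optimization problems. \emph{Computational Optimization and Applications}, 28(1):5--29, 2004.

\bibitem{fliege}
J.~Fliege and B.~F. Svaiter. Steepest descent methods for multicriteria optimization. \emph{Mathematical Methods of Operations Research}, 51(3):479--494, 2000.

\bibitem{hanne}
T.~Hanne. On the convergence of multiobjective evolutionary algorithms. \emph{European Journal of Operational Research}, 117(3):553--564, 1999.

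\bibitem{kukkonen}
S.~Kukkonen and K.~Deb. Improved pruning of non-dominated solutions based on crowding distance for bi-objective optimization problems. In \emph{IEEE Congress on Evolutionary Computation}, pages 1179--1186, 2006.

\bibitem{fd}
M.~Lapucci, P.~Mansueto, and D.~Pucci. Effective front-descent algorithms with convergence guarantees. arXiv:2405.08450.

\bibitem{nsma}
M.~Lapucci, P.~Mansueto, and F.~Schoen. A memetic procedure for global multi-objective optimization. arXiv:2201.11444.

\bibitem{laumanns}
M.~Laumanns, L.~Thiele, K.~Deb, and E.~Zitzler. Combining convergence and diversity in evolutionary multiobjective optimization. \emph{Evolutionary Computation}, 10(3):263--282, 2002.

\bibitem{zenklusen}
M.~Laumanns and R.~Zenklusen. Stochastic convergence of random search methods to fixed size Pareto front approximations. \emph{European Journal of Operational Research}, 213(2):414--421, 2011.

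\bibitem{li}
M.~Li, M.~L\'opez-Ib\'a\~nez, and X.~Yao. Multi-objective archiving. arXiv:2303.09685.

\bibitem{mcdiarmid}
C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.

\bibitem{rudolph}
G.~Rudolph and A.~Agapie. Convergence properties of some multi-objective evolutionary algorithms. In \emph{IEEE Congress on Evolutionary Computation}, pages 1010--1016, 2000.

\bibitem{sard}
A.~Sard. The measure of the critical values of differentiable maps. \emph{Bulletin of the American Mathematical Society}, 48:883--890, 1942.

\bibitem{schutze}
O.~Sch\"utze, M.~Laumanns, C.~A. Coello Coello, M.~Dellnitz, and E.-G. Talbi. Convergence of stochastic search algorithms to finite size Pareto set approximations. \emph{Journal of Global Optimization}, 41(4):559--577, 2008.

\bibitem{tu}
J.~Tu, W.~Zheng, and B.~Doerr. The NSGA-II struggles to approximate Pareto fronts beyond two objectives. arXiv:2612.46421.

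\bibitem{vdd}
L.~van den Dries and C.~Miller. Geometric categories and o-minimal structures. \emph{Duke Mathematical Journal}, 84(2):497--540, 1996.

\bibitem{zabinsky}
Z.~B. Zabinsky and R.~L. Smith. Pure adaptive search in global optimization. \emph{Mathematical Programming}, 53:323--338, 1992.

\bibitem{zd}
W.~Zheng and B.~Doerr. Approximation guarantees for the non-dominated sorting genetic algorithm II (NSGA-II). arXiv:2203.02693.

\bibitem{zld}
W.~Zheng, Y.~Liu, and B.~Doerr. A first mathematical runtime analysis of the non-dominated sorting genetic algorithm II (NSGA-II). In \emph{AAAI Conference on Artificial Intelligence}, 2022.

\end{thebibliography}
\end{document}
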